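# The Exact Price of the Adjoint Pass in Continuous Latent Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time latent language model moves its state by a token-driven ODE. It is trained without storing its trajectory, by solving that ODE backward. We determine how good such a model can be on long texts when this backward pass has a limited budget. The budget can be measured by the information stored per token, by the numerical precision of the backward solve, or by the Lyapunov exponent of the inverse flow. We prove that all three give the same frontier, and we identify it exactly. The result covers every latent dimension $d\ge2$, every positive finite-context reference model, and both KL-regularized reinforcement learning and next-token prediction. For a generic reference, approaching the optimum costs exactly the entropy rate of the text. A model with a stable backward pass asymptotically predicts no better than a unigram model. For first-order references both frontiers have single-letter formulas, and the supervised one is the information bottleneck curve.

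## 1. Introduction

Jia (2026) proposed CT-LLM, a language model whose state follows a neural ODE between tokens. It is trained by next-token prediction and then by reinforcement learning (RL) with a KL penalty toward a reference model. Much of its appeal for long texts lies in memory: the flow is invertible, so the adjoint method can recover every state from the last one.

The error constants in that work grow exponentially with the text length (its Eqs. (29) and (40)). This could be an artifact of Grönwall's inequality, since many flows are perfectly stable backward. We ask whether a *good language model* can be stable backward and, if not, how much instability each level of quality requires.

The difficulty is that a state which depends on its recent tokens lets the backward pass uncover those tokens one after another. Information about the whole text must therefore accumulate in the low-order digits of the last state. A model can reduce this burden by remembering its tokens imperfectly. We find the best possible way to do so.

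We prove the following.

- **The RL frontier.** The best KL-regularized value at backward cost $R$ is a concave function $V(R)$ defined by finite-state machines. The upper bound covers all regular nonlinear, time-dependent flows in any dimension. Smooth flows in the plane already approach it (Theorem 4.2).
- **The supervised frontier.** The best log-loss at cost $R$ has a matching characterization (Theorem 4.4).
- **Explicit solutions.** We find the exact cost of optimality, a linear lower bound on the loss at small cost, and single-letter formulas for first-order references (Theorems 4.5 and 4.6).

## 2. Related Work

**Adjoint methods and reversible networks.** The backward solve for neural ODEs is due to Chen et al. (2018), and Gholami et al. (2019) showed that it can be unstable. Maclaurin et al. (2015) reversed contracting updates exactly by buffering the lost bits. The closest work in machine learning is MacKay et al. (2018). They argued that a perfectly reversible recurrent network which repeats its previous input must memorize its entire input, and they measured perplexity against buffer size experimentally. Our converses start from their observation. We determine the optimal curve of this kind for flow models. Lu (2026) proves a different obstruction, to generating time-reversed chaos exactly on an attractor.

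**Thermodynamics of prediction.** The quantity we call dissipation is the nonpredictive information of Still et al. (2012). Still (2020) derived the information bottleneck (Tishby et al., 1999) by optimizing a related bound on physical work. Wiesner et al. (2012) studied the erasure rate of causal states, and Garner et al. (2017) showed that causal states minimize dissipation among exact predictors. Our threshold $R^*$ is their expression. What is new here is a coding theorem at every level of quality, with a converse for arbitrary flows and a matching construction that is deterministic, smooth and of fixed dimension.

**Dynamics and coding.** Our zero-cost bound is a relative of the invariance principle (Ledrappier, 1986; Avila & Viana, 2010). Lemma A.2 is a data-rate argument in the style of Savkin (2006). Read in reverse time, the backward pass is source decoding with feed-forward (Venkataramanan & Pradhan, 2007), with the added requirement that the decoded variable be a forward recurrent state. Our construction borrows bits-back coding (Hinton & van Camp, 1993) in the integer form of Townsend et al. (2019).

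## 3. Formulation and Preliminaries

**Latent dynamics.** The vocabulary $\mathcal A$ has $m\ge2$ tokens, logarithms are natural, and $a_{u:v}=(a_u,\dots,a_{v-1})$. A *model* consists of a fixed initial state $X_0\in\mathbb R^d$, a policy $\pi(\cdot\mid x)$, and dynamics
$$dX_s=b(s,X_s,a_t)\,ds,\qquad s\in(t,t+1].$$
We write $\Phi_t^w$ for the flow from time $t$ driven by the word $w$.

**Assumption 3.1.** The field $b$ is bounded and measurable in $s$. Its derivative $\partial_xb$ is uniformly Lipschitz in $x$. For some $L\ge1$, we have $\|\partial_xb\|\le L$ and $\|\pi(\cdot|x)-\pi(\cdot|y)\|_1\le L\|x-y\|$.

The conditions on $b$ are implied by Assumption 4.1 of Jia (2026). The constants may depend on the model. Both $\Phi_t^w$ and its inverse are $e^{L|w|}$-Lipschitz.

**Performance metrics.** Fix a context length $k\ge1$ and put $C_t=a_{t-k:t}$. The reference is a kernel $\pi_{\rm ref}(a\mid c)>0$ on contexts $c\in\mathcal A^k$.

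In the *RL regime*, the prompt fixes $C_0$, and $a_t\sim\pi(\cdot\mid X_t)$. Given a reward $r(c,a)$ and $\beta>0$, the per-token objective is
$$J_T=\frac1T\sum_{t<T}\mathbb E\Big[r(C_t,a_t)-\beta\,\mathrm{KL}\big(\pi(\cdot|X_t)\,\|\,\pi_{\rm ref}(\cdot|C_t)\big)\Big].$$
Let $J=\limsup_TJ_T$. With $\psi=r+\beta\log\pi_{\rm ref}$, each summand equals $\mathbb E[\psi(C_t,a_t)+\beta H(\pi(\cdot|X_t))]$. A bounded sentence-level or discounted reward contributes $O(1/T)$ and corresponds to $r=0$.

In the *supervised regime*, $(a_t)_{t\in\mathbb Z}$ is the stationary process with kernel $\pi_{\rm ref}$. The loss is
$$\mathcal L=\liminf_T\frac1T\sum_{t<T}\mathbb E[-\log\pi(a_t\mid X_t)].$$

**Cost of the backward pass.** In either regime we use three measures.

**Definition 3.2 (Backward Costs).**

1. A *reverse sweep* of length $T$ stores a record $M$, which may be any function of $a_{0:T}$. It outputs estimates $\hat X_t=g_t(M,a_{t:T})$, with arbitrary functions $g_t$. Its error is $e_T=\frac1T\sum_{t=1}^T\mathbb E\min(1,\|\hat X_t-X_t\|)$. The *tape rate* $R_{\rm tape}$ is the infimum of $\limsup_T H(M)/T$ over sequences of sweeps with $e_T\to0$.
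2. A *$\delta$-accurate backward solve* is a sequence with $\|Y_T-X_T\|\le\delta$ and $\|Y_t-(\Phi_t^{a_t})^{-1}(Y_{t+1})\|\le\delta$. The *precision exponent* $\rho$ is the infimum of $\rho'>0$ for which the supremum of $\max_t\|Y_t-X_t\|$ over $e^{-\rho'T}$-accurate solves tends to zero in probability.
3. Let $K_{t,n}=\|(\partial_x\Phi_t^{a_{t:t+n}}(X_t))^{-1}\|$. The *backward Lyapunov exponent* is
$$\chi=\liminf_{n\to\infty}\chi_n,\qquad \chi_n=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\mathbb E\log^+K_{t,n}.$$

The adjoint reconstruction is a reverse sweep, with or without a buffer of lost bits. A sweep receives each token free of charge when it reaches that token.

## 4. Limits of Adjoint Training

### 4.1. The RL Frontier

**Definition 4.1 (Generator).** A *generator* is a law $\Gamma$ of $(Z_0,A_0,Z_1)$ on $\mathcal Z\times\mathcal A\times\mathcal Z$, where $\mathcal Z$ is finite and $Z_0,Z_1$ have the same law. Drawing $(A_t,Z_{t+1})\sim\Gamma(\cdot,\cdot\mid Z_t)$ extends it to a stationary process. Its *dissipation* and *value* are
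$$\sigma=H(A_0|Z_0)-H(A_0|Z_1),\qquad v=\mathbb E\,\psi(A_{-k:0},A_0)+\beta H(A_0|Z_0).$$
Set $V(R)=\sup\{v:\sigma\le R\}$.

**Theorem 4.2 (RL Frontier).** *The function $V$ is concave, nondecreasing and continuous on $[0,\infty)$.*

*(a) Every model, in any dimension, satisfies $R_{\rm tape}\le d\min(\rho,\chi)$ and $J\le V(R_{\rm tape})$.*

*(b) For all $d\ge2$, $R>0$ and $\varepsilon>0$, some model of dimension $d$ has $d\max(\rho,\chi)\le R$ and $J\ge V(R)-\varepsilon$. Its field is smooth, periodic in time and compactly supported in space. Its policy is smooth and positive.*

*Consequently, in each dimension $d\ge2$ and for every $R>0$,*
$$\sup_{R_{\rm tape}\le R}J\;=\;\sup_{d\rho\le R}J\;=\;\sup_{d\chi\le R}J\;=\;V(R).$$

*Proof.* See Appendix A.1. □

Thus no reverse sweep, however elaborate, has a better frontier than the plain backward solve of a well-chosen flow. Raising the dimension only spreads the same number of digits over more coordinates. Lemma A.3 gives a finite-length upper bound whose error terms do not depend on $d$.

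### 4.2. The Supervised Frontier

**Definition 4.3 (Filter).** A *filter* is a positive kernel $q(z'\mid z,a)$ on a finite set $\mathcal Z$. Drive it with the reference process $(A_t)$ through $Z_{t+1}\sim q(\cdot\mid Z_t,A_t)$, and take the unique stationary law. Its dissipation is $\sigma=H(A_0|Z_0)-H(A_0|Z_1)$. Set
$$D(R)=\inf\{H(A_0|Z_0):\sigma\le R\}.$$

**Theorem 4.4 (Supervised Frontier).** *The function $D$ is convex and continuous on $(0,\infty)$. Let $R>0$. Every model with $R_{\rm tape}\le R$ has $\mathcal L\ge D(R)$. In each dimension $d\ge2$,*
$$\inf_{R_{\rm tape}\le R}\mathcal L\;=\;\inf_{d\rho\le R}\mathcal L\;=\;\inf_{d\chi\le R}\mathcal L\;=\;D(R).$$

*Proof.* See Appendix A.2. □

Generators and filters update their states at random, whereas the latent ODE is deterministic. The construction obtains this randomness from digits that the state would otherwise have to keep.

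### 4.3. Endpoints and Single-Letter Formulas

Write $c\cdot a$ for the context that follows $c$ after token $a$. In the RL regime, let $\Lambda$ and $u>0$ be the Perron eigenvalue and right eigenvector of the matrix with entries $e^{\psi(c,a)/\beta}$ at positions $(c,c\cdot a)$. Define
$$\pi^*(a\mid c)=\frac{e^{\psi(c,a)/\beta}\,u(c\cdot a)}{\Lambda\,u(c)}.$$
This policy is optimal among all history-dependent policies, and its value is $\beta\log\Lambda$. In the supervised regime let $\pi^*=\pi_{\rm ref}$.

Consider the stationary process with kernel $\pi^*$. Let $H^*$ be its entropy rate. Its *causal state* $S_t$ is the conditional law of the next $k$ tokens given $C_t$. Put
$$R^*=H^*-H(A_0\mid S_1).$$

**Theorem 4.5 (Both Ends of the Frontier).** *Let $R>0$.*

*(a) In the RL regime, $V(R)=\beta\log\Lambda$ if and only if $R\ge R^*$. In the supervised regime, $D(R)=H^*$ if and only if $R\ge R^*$.*

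*(b) We have $R^*>0$ unless $\pi^*$ ignores its context. For fixed $r$ and $\beta$, Lebesgue-almost every reference has $R^*=H^*$.*

*(c) Let $\alpha=\sum_{w\in\mathcal A^k}\min_c\mathbb P_{\rm ref}(w\mid c)>0$. Then*
$$D(R)\ge H(a_0)-kR/\alpha.$$
*In particular, if $R_{\rm tape}$, $\rho$ or $\chi$ vanishes, then $\mathcal L$ is at least the unigram loss $H(a_0)$.*

*Proof.* See Appendix A.3. □

For a generic reference, a nearly optimal model therefore needs a record almost as long as the compressed text, even though the sweep is also given the tokens. Its backward solve needs about $TH^*/(d\log2)$ bits per coordinate, and for suitable models about that many suffice. Exponential sensitivity of the backward pass is forced by quality.

**Theorem 4.6 (First-Order References).** *Let $k=1$.*

*(a) For $R\ge0$,*
$$V(R)=\max\ \big\{\mathbb E\,\psi(A,A')+\beta H(A'|Z)\big\},$$
*where the maximum is over Markov chains $A-Z-A'$ in which $A$ and $A'$ have the same law and $H(A'|Z)-H(A|Z)\le R$.*

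*(b) Let $(A,A')$ be consecutive reference tokens. For $R>0$,*
$$D(R)=\min\{H(A'|Z):\ Z-A-A',\ \ I(Z;A)-I(Z;A')\le R\}.$$
*In (a) and (b), $m+2$ values of $Z$ suffice.*

*(c) Suppose $\psi(a,a')$ is a symmetric function plus a term $g(a')-g(a)$, as happens when $r=0$ and the reference is time-reversible. Then $V(0)$ is attained by a policy that alternates between two fixed distributions and ignores its own output.*

*Proof.* See Appendix A.4. □

Up to a constant, the Lagrangian of (b) is $\lambda I(Z;A)-(1+\lambda)I(Z;A')$. This is the information bottleneck functional, which here measures the numerical precision of an ODE solve.

## 5. A Solved Example

Let the reference be the binary chain that flips its token with probability $p\in(0,\frac12)$. Write $h$ for binary entropy and $p*u=p(1-u)+u(1-p)$.

**Supervised regime.** Choose $u\in[0,\frac12]$ with $h(u)=H(A|Z)$. Mrs. Gerber's lemma (Wyner & Ziv, 1973) states that $H(A'|Z)\ge h(p*u)$. Equality holds when $Z$ is $A$ flipped with probability $u$. Since $h(p*u)-h(u)$ decreases in $u$, Theorem 4.6(b) gives the whole frontier:
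$$R=h(p*u)-h(u),\qquad D=h(p*u).$$

*Table 1.* The frontier for $p=0.1$, in bits per token. Time sharing alternates between the exact predictor and the unigram predictor.

| Backward cost | 0 | 0.105 | 0.211 | 0.298 | 0.469 |
|---|---|---|---|---|---|
| Optimal loss | 1 | 0.827 | 0.680 | 0.584 | 0.469 |
| Time sharing | 1 | 0.881 | 0.761 | 0.663 | 0.469 |

**RL regime.** Take $r=0$, $\beta=1$ and tokens $\pm1$. Theorem 4.6(c) and the inequality $xy\le(x^2+y^2)/2$ give
$$V(0)=\tfrac12\log\big(p(1-p)\big)+\max_{|x|\le1}\Big\{\tfrac{x^2}2\log\tfrac{1-p}p+h\big(\tfrac{1+x}2\big)\Big\}.$$
For $p=0.1$, every model with zero backward cost stays at least $0.133$ bits per token from the reference in KL divergence. An optimal such policy emits one fixed token with probability about $0.986$.

## 6. Conclusion

We characterized the tradeoff between the quality of a continuous latent language model and the cost of running it backward, in both of its training phases.

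The results have limits. They are asymptotic in the text length and do not contradict experiments in which $T$ is comparable to $d$. They concern recovery of the states, and they do not lower-bound the error of a particular gradient. The tape bound does not apply to methods that replay earlier tokens, such as checkpointing, although the bound on $\chi$ is a property of the flow itself. We also do not bound the size of a network representing the optimal field.

# A. Proofs

## A.1. Proof of Theorem 4.2

Let $f(\varepsilon)=h(\min(\varepsilon,\frac12))+\varepsilon\log m$. This function is concave and nondecreasing, and it tends to $0$ at $0$.

**Lemma A.1 (Continuity of Entropy).** *If $A,A'\in\mathcal A$ and $\mathbb P[(A,Y)\ne(A',Y')]\le\varepsilon$, then $|H(A|Y)-H(A'|Y')|\le f(\varepsilon)$.*

*Proof.* Let $E$ indicate disagreement. Then
$$H(A|Y)\le H(E)+\varepsilon\log m+\mathbb P(E=0)\,H(A'|Y',E=0)\le f(\varepsilon)+H(A'|Y').$$
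The other direction is symmetric. □

**Lemma A.2 (Comparison of Costs).** *In both regimes, $R_{\rm tape}\le d\min(\rho,\chi)$.*

*Proof.* Since $b$ is bounded, $\|X_t\|=O(T)$ for $t\le T$. Given $\rho'>\rho$, store $X_T$ rounded to a grid of mesh $e^{-\rho'T}/\sqrt d$ and apply the exact inverse flow. Then $e_T\to0$ and $H(M)\le d\rho'T+O(\log T)$. Hence $R_{\rm tape}\le d\rho$.

For $\chi$, fix $n$ and let $Q$ round to the nearest point of $T^{-1}\mathbb Z^d$. Choose a residue class modulo $n$ over which the sum of $\mathbb E\log^+K_{t,n}$, $t<T$, is at most $T(\chi_n+o(1))$. Store $QX_T$, and store $QX_t$ for the last $t\le T$ in the class. For each earlier $t$ in the class, store the integer vector
$$y_t=T\Big(QX_t-Q\big[(\Phi_t^{a_{t:t+n}})^{-1}(QX_{t+n})\big]\Big).$$
A sweep recovers $QX_t$ at all these times, in decreasing order. Flowing backward for at most $n$ tokens then gives every state with error $O(1/T)$.

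The derivative of the inverse flow over $n$ tokens is uniformly Lipschitz. For large $T$, Taylor's theorem therefore gives
$$\|y_t\|_\infty\le(K_{t,n}+1)\sqrt d/2+1\le2\sqrt d\max(1,K_{t,n}).$$
Conditioning on $\lceil\log^+K_{t,n}\rceil$, which takes at most $Ln+2$ values, yields
$$H(y_t)\le d\,\mathbb E\log^+K_{t,n}+\log(Ln+2)+d\log(5e\sqrt d).$$
Thus $R_{\rm tape}\le d\chi_n+O(n^{-1}\log n)$. Take the lower limit in $n$. □

**Lemma A.3 (Finite-Length Converse).** *Let $k<n\le T$ and $\eta\in(0,1]$. Put $K=m^{n+1}Le^{Ln}/\eta$ and $\xi=k/n+n/T+f(n\eta)$. In the RL regime, every reverse sweep satisfies*
$$J_T\le V\big(H(M)/T+f(Ke_T)+c_0\xi\big)+c_0\xi,$$
*where $c_0$ depends only on $m$, $\beta$ and $\|\psi\|_\infty$.*

*Proof.* **Step 1: Replacing states by policy trees.** Partition $\mathbb R^m$ by a cubic grid of mesh $\eta/m$ with a uniformly random shift. In each cell that meets the simplex, fix a probability vector. Let $[p]$ be the vector chosen in the cell of $p$. Then
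$$\|[p]-p\|_1\le\eta,\qquad \mathbb P([p]\ne[p'])\le (m/\eta)\|p-p'\|_1.$$
Define the tree of depth $i\le n$ by
$$\tau_t^i(x)=\big([\pi(\cdot\mid\Phi_t^wx)]\big)_{|w|<i}.$$
Its subtree at token $a$ is exactly $\tau_{t+1}^{i-1}(\Phi_t^ax)$. A union bound over words gives $\mathbb P[\tau_t^n(x)\ne\tau_t^n(y)]\le K\min(1,\|x-y\|)$. We can therefore fix a shift for which
$$\frac1T\sum_{t=1}^T\mathbb P[\tau_t^n(\hat X_t)\ne\tau_t^n(X_t)]\le Ke_T.$$

**Step 2: Bounding the record.** Expand $H(a_{0:T})$ forward and $H(a_{0:T}\mid M)$ backward:
$$H(M)\ge I(M;a_{0:T})=\sum_{t<T}\Big(\mathbb EH(\pi(\cdot|X_t))-H(a_t\mid M,a_{t+1:T})\Big).$$
The tree $\tau_{t+1}^n(\hat X_{t+1})$ is a function of $(M,a_{t+1:T})$. Lemma A.1 and Jensen's inequality give
$$\frac1T\sum_{t<T}\Big(\mathbb EH(\pi(\cdot|X_t))-H\big(a_t\mid\tau_{t+1}^n(X_{t+1})\big)\Big)\le\frac{H(M)}T+f(Ke_T).\tag{1}$$

**Step 3: Building a generator.** The generator runs in independent cycles of length $n$. A cycle starts by drawing $s$ uniformly from $\{0,\dots,T-n\}$ and then a tree with the law of $\tau_s^n(X_s)$. At each step it draws a token from the distribution at the root and moves to that token's subtree. Its state consists of the phase $i$, the index $s$ and the current subtree. A uniform phase makes it stationary.

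Let $Z_i,A_i$ be the variables of one cycle, and let $Z_n$ start the next. Couple $A_{0:n}$ with $a_{s:s+n}$, using the same $s$ and the same initial tree, so that they agree with probability at least $1-n\eta$. By Lemma A.1, and because a deeper tree determines a shallower one,
$$H(A_i|Z_{i+1})\ge H\big(a_{s+i}\mid s,\tau_{s+i+1}^n(X_{s+i+1})\big)-f(n\eta).$$
This includes $i=n-1$, since $Z_n$ is independent of the cycle. Also,
$$\big|H(A_i|Z_i)-\mathbb EH(\pi(\cdot|X_{s+i}))\big|\le2f(n\eta).$$
For $i\ge k$, the two expectations of $\psi$ differ by at most $2n\eta\|\psi\|_\infty$.

For each $i$, the law of $s+i$ is within $n/T$ in total variation of the uniform law on $\{0,\dots,T-1\}$. Averaging over $i$ gives $v\ge J_T-c_0\xi$. Together with (1), it also gives $\sigma\le H(M)/T+f(Ke_T)+c_0\xi$. □

The next two lemmas serve both regimes. Let $\Gamma$ be a strictly positive generator (RL) or the stationary law of $(Z_0,A_0,Z_1)$ under a filter (supervised). Denote its conditionals by $\pi(a|z)$, $q(z'|z,a)$ and $\bar q(z|a,z')$. All are positive. Since $H(Z_0)=H(Z_1)$,
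$$\mathbb E_\Gamma\log(q/\bar q)=H(Z_0,A_0)-H(Z_1,A_0)=\sigma.\tag{2}$$

Along a sequence $(z_i,a_i)$, define the payoff $g_i=\psi(a_{i-k:i},a_i)+\beta H(\pi(\cdot|z_i))$ in the RL regime and $g_i=\log\pi(a_i|z_i)$ in the supervised regime. Its stationary mean $\bar g$ is $v$ or $-H(A_0|Z_0)$, respectively.

An *injective automaton* has disjoint finite layers $\Omega_0=\{o\},\Omega_1,\dots,\Omega_n$, injections $F_{i,a}:\Omega_i\to\Omega_{i+1}$, and labels $z(w)\in\mathcal Z$. It runs by $W_0=o$, $z_i=z(W_i)$ and $W_{i+1}=F_{i,a_i}(W_i)$. The token $a_i$ comes from $\pi(\cdot|z_i)$ or from the reference process, according to the regime. We keep only reachable states, and each has positive probability.

**Lemma A.4 (Injective Simulation).** *Let $R_0=\max(\sigma,0)$ and $\kappa>0$. For all large $n$, some injective automaton satisfies*
$$H(W_n)\le(R_0+4\kappa)n,\qquad \frac1n\,\mathbb E\sum_{i=k}^{n-1}g_i\ge\bar g-2\kappa.$$

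*Proof.* **Step 1: A register of variable size.** Put $N_l=\lfloor e^{\kappa l}\rfloor$ and
$$j(z,a,z')=\Big\lceil\frac1\kappa\log\frac{q(z'|z,a)}{\bar q(z|a,z')}\Big\rceil+j_0,$$
where $j_0$ is the least positive integer with $\mathbb E_\Gamma j>0$. If $j_0=1$, then (2) gives $\kappa\mathbb E_\Gamma j\le\sigma+2\kappa$. Otherwise $\mathbb E_\Gamma j\le1$. In either case,
$$0<\kappa\,\mathbb E_\Gamma j\le R_0+2\kappa.\tag{3}$$
Let $l_0=\lceil\sqrt n\rceil$. Since $e^{\kappa j}\bar q\ge e^\kappa q$, for large $n$ and all $l\ge l_0$ we have
$$N_l\,q(z'|z,a)+1\le N_{l+j(z,a,z')}\,\bar q(z|a,z')-1.\tag{4}$$

**Step 2: The transitions.** A live state in any layer is a triple $(z,l,x)$ with $l\ge l_0$ and $0\le x<N_l$. Its label is $z$. Start at $(z_0,2l_0,0)$ for an arbitrary $z_0$. Fix offsets $U_{i,l}\in\{0,\dots,N_l-1\}$. On token $a$ at step $i$, proceed as follows.

1. Replace $x$ by $x+U_{i,l}\bmod N_l$.
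2. Split $\{0,\dots,N_l-1\}$ into consecutive intervals indexed by $\mathcal Z$, with sizes within $1$ of $N_l\,q(\cdot|z,a)$. Let $z'$ index the interval containing $x$, and let $y$ be the position of $x$ in it.
3. Put $l'=l+j(z,a,z')$. Split $\{0,\dots,N_{l'}-1\}$ in the same way according to $\bar q(\cdot|a,z')$. Let $x'$ be the element at position $y$ of interval $z$. It exists by (4).

The new state is $(z',l',x')$. From it and $a$ we recover $z$, $y$, $l$ and $x$, in that order, so the map is injective. If $l'<l_0$, tag the new state with the current time and freeze it: all later maps copy it to the next layer. The tags preserve injectivity.

**Step 3: Choosing the offsets.** Take the offsets independent and uniform. At a live state, the shifted register is uniform given the past and the current token. Hence $z'$ has law within $|\mathcal Z|/N_{l_0}$ of $q(\cdot|z,a)$ in total variation. Since $n/N_{l_0}\to0$, with probability $1-o(1)$ the run agrees, until it freezes, with the ideal chain that uses $q$ exactly.

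The ergodic theorem applies to that finite irreducible chain. By (3), the partial sums of $j$ tend to $+\infty$ almost surely. They therefore stay above $-l_0$ with probability $1-o(1)$. So the following event $G$ has probability $1-o(1)$:

- the run never freezes;
- its final level $l$ satisfies $\kappa l\le(R_0+3\kappa)n$;
- $n^{-1}\sum_{i=k}^{n-1}g_i\ge\bar g-\kappa$.

Fix offsets for which $G$ still has probability $1-o(1)$. On $G$, the state $W_n$ takes $O(e^{(R_0+3\kappa)n})$ values. It always takes at most $m^n$ values. Hence
$$H(W_n)\le(R_0+3\kappa)n+\mathbb P(G^c)\,n\log m+O(1).$$
Since the payoffs are bounded, both claims follow. □

**Lemma A.5 (Realization by a Flow).** *Let $d,n\ge2$. Given an injective automaton, there is a model with the regularity in Theorem 4.2(b) that runs it afresh on each block of $n$ tokens and satisfies*
$$d\max(\rho,\chi)\le\frac{H(W_n)+d\log(4\sqrt d)}n.$$

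*Proof.* **Step 1: Moving balls.** Take two equally long finite lists of closed balls in $\mathbb R^d$, each pairwise disjoint. We claim that some smooth, compactly supported field, vanishing near times $0$ and $1$, carries each source ball onto its target by a map $x\mapsto\lambda x+y$ with $\lambda>0$.

For $d\ge2$, the space of ordered tuples of distinct points is connected. We can thus shrink the source balls, move their centers along a smooth collision-free path, and enlarge them to the targets. This gives disjoint moving balls with smooth centers $c(s)$ and radii $\varrho(s)$, constant near both ends. On each ball use the field $\dot c+(\dot\varrho/\varrho)(x-c)$, and cut these fields off in disjoint neighborhoods. This proves the claim.

**Step 2: Placing the states.** Give the states $w$ in layers $0,\dots,n-1$ disjoint closed unit balls $O_w$, with $O_o$ centered at $X_0$. Choose a smooth positive policy that equals $\pi(\cdot|z(w))$ on $O_w$ and is constant outside a compact set.

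For $w\in\Omega_n$ put $\ell(w)=\lceil d^{-1}\log_2(1/\mathbb P(W_n=w))\rceil$. Then $\sum_w2^{-d\ell(w)}\le1$. The ball $O_o$ contains a cube of side $2/\sqrt d$. By Kraft's construction, this cube contains dyadic subcubes with relative sides $2^{-\ell(w)}$ and disjoint interiors. Let $O_w$ be the ball of radius $\lambda_w=2^{-\ell(w)}/(2\sqrt d)$ at the center of the subcube of $w$. These balls are disjoint and lie in the interior of $O_o$, and
$$\mathbb E\log(1/\lambda_{W_n})\le H(W_n)/d+\log(4\sqrt d).\tag{5}$$

For $t\equiv i\pmod n$ and token $a$, use Step 1 on $(t,t+1]$ to send $O_w$ onto $O_{F_{i,a}(w)}$ for all $w\in\Omega_i$. The targets are disjoint by injectivity. After each block the state is again in $O_o$, so the automaton restarts.

**Step 3: The backward pass.** The terminal balls all lie within distance $1-\gamma$ of $X_0$, for some $\gamma>0$. Every step of a block except the last is a translation. Thus the state always starts a step at distance at least $\gamma$ from the boundary of its unit ball.

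It follows that within distance $\gamma\min_w\lambda_w$ of $X_{t+1}$, the inverse map is affine with a scalar derivative. That scalar is $1/\lambda_{W_n}$ at the end of a block and $1$ otherwise.

Let $\Pi_T$ be the product of these scalars up to time $T$, and put $\mu=n^{-1}\mathbb E\log(1/\lambda_{W_n})$. The definition of $\chi$ gives $\chi=\mu$. The blocks are independent and identically distributed in the RL regime. They are stationary and ergodic in the supervised regime, because the source is mixing. In both cases $T^{-1}\log\Pi_T\to\mu$ almost surely.

By backward induction, a $\delta$-accurate solve has error at most $(T+1)\delta\,\Pi_T$ whenever this number is below $\gamma\min_w\lambda_w$. Hence $\rho\le\mu$, and (5) completes the proof. □

*Proof of Theorem 4.2.* Both $v$ and $\sigma$ are affine under mixtures of generators with disjoint state sets, so $V$ is concave. It is bounded above and nondecreasing. Independent uniform $Z_t\in\mathcal A$ with $A_t=Z_t$ give $\sigma=-\log m$. Thus $V$ is finite on $[-\log m,\infty)$ and continuous on $[0,\infty)$.

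For (a), the first inequality is Lemma A.2. Apply Lemma A.3 to sweeps with vanishing error and rate close to $R_{\rm tape}$. Let $T\to\infty$, then $\eta\to0$, then $n\to\infty$, and use the continuity of $V$.

For (b), continuity gives a generator with $\sigma<R$ and $v>V(R)-\varepsilon/2$. Discard its null states. Mix $\Gamma$ with a small multiple of the law $\Gamma(z)\Gamma(z')/m$. This makes it positive and preserves both strict inequalities. Now apply Lemmas A.4 and A.5 with $\kappa$ small and $n$ large. The first $k$ tokens of each block change the value by $O(k/n)$. □

## A.2. Proof of Theorem 4.4

**Step 1: Convexity and achievability.** Given two filters, run one of them and, with small probability, jump to a uniform state of the other. Let the two jump probabilities tend to zero in a fixed ratio. Every limit of the stationary laws is stationary for the uncoupled filters, so it is the corresponding mixture. The closure of the set of pairs $(\sigma,H(A_0|Z_0))$ is therefore convex. The one-state filter has $\sigma=0$, so $D$ is convex and continuous on $(0,\infty)$.

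Lemmas A.4 and A.5 now give achievability as above. By Lemma A.2, it remains to show that $R_{\rm tape}\le R$ implies $\mathcal L\ge D(R)$.

**Step 2: Information at fine scales.** Fix $R'>R$ and sweeps of rate at most $R'$ with $e_T\to0$. Let $\omega$ be uniform on $[0,1)^d$ and independent of the text. Put $Q_jx=\lfloor2^j(x-\omega)\rfloor$, coordinatewise. For fixed $x$,
$$\mathbb P\big[Q_j\text{ is not constant within distance }\delta\text{ of }x\big]\le d\,2^{j+1}\delta.\tag{6}$$
Pass to a subsequence of $T$ that attains $\mathcal L$ and along which all the limits
$$\varphi_j(u,v)=\lim_T\frac1T\sum_{t=1}^TI(Q_jX_t;\,a_{t+u:t+v}\mid\omega)$$
exist. The grids are nested, so $\varphi_j(u,v)$ increases to a finite limit $\varphi(u,v)$. Shifting the range of $t$ by a constant changes none of these limits.

We use one consequence of (6). Let $G$ be a Lipschitz map that does not depend on $\omega$. Then $Q_jG(X_t)$ is unchanged if $X_t$ is replaced by the center of its level-$j'$ cell, except with probability $O(2^{j-j'})$. The constant depends only on $d$ and the Lipschitz constant. We call this *refinement*.

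**Step 3: Bounding the dissipation.** The chain rule gives $H(M)\ge\sum_{t=1}^TI(M;a_{t-1}\mid a_{t:T})$. The variable $Q_j\hat X_t$ is a function of $(M,a_{t:T},\omega)$. By (6), it differs from $Q_jX_t$ with average probability at most $d\,2^{j+1}e_T\to0$.

By Lemma A.1, we may therefore replace $M$ by $Q_jX_t$ in this lower bound, conditioning on $\omega$, at a cost of $o(T)$. For $t\le T-k$, the Markov property then allows us to shorten $a_{t:T}$ to $a_{t:t+k}$. Hence
$$R'\ge\varphi(-1,k)-\varphi(0,k).\tag{7}$$

Next apply refinement to the inverse flow. It shows that $Q_jX_t$ is a function of $(Q_{j'}X_{t+1},a_t,\omega)$, except with probability $O(2^{j-j'})$. Lemma A.1 for the alphabet $\mathcal A^k$ gives
$$I(Q_jX_t;a_{t+1:t+k+1}\mid a_t,\omega)\le I(Q_{j'}X_{t+1};a_{t+1:t+k+1}\mid a_t,\omega)+o(1)$$
as $j'\to\infty$, uniformly in $t$. Averaging and taking limits,
$$\varphi(0,k+1)-\varphi(0,1)\le\varphi(-1,k)-\varphi(-1,0).$$
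Since $\varphi(0,k+1)\ge\varphi(0,k)$, inequality (7) yields
$$\varphi(-1,0)-\varphi(0,1)\le R'.\tag{8}$$

**Step 4: Bounding the loss.** Let $y$ be the center of the level-$j$ cell of $X_t$, and put $\eta_j=L\sqrt d\,2^{-j}$. Then $\pi(a|X_t)\le\pi(a|y)+\eta_j$, and the right side sums over $a$ to $1+m\eta_j$. Gibbs' inequality gives
$$\mathbb E[-\log\pi(a_t|X_t)]\ge H(a_t\mid Q_jX_t,\omega)-\log(1+m\eta_j).$$
Therefore
$$\mathcal L\ge H(a_0)-\varphi(0,1).\tag{9}$$

**Step 5: Building a filter.** Fix $j,n,T$ and use cycles of length $k+n$, with the phase included in the state.

During the first $k$ steps, the filter copies the tokens to obtain a context $c$. It then draws $s$ uniformly from $\{1,\dots,T\}$ and draws $\omega$, and it keeps both. It also draws a tree from the conditional law of $(Q_j\Phi_s^wX_s)_{|w|<n}$ given $s$, $\omega$ and $C_s=c$. During the next $n$ steps it follows the incoming tokens down this tree. Then it clears its state.

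For fixed $T$, the variable $\omega$ matters only through the cell indices of finitely many points. We may therefore treat it as finite-valued.

By the Markov property, the tree and the next $n$ tokens have the same joint law as in the model. Consider one of these $n$ steps, and let $T\to\infty$.

- The state before the step contains the root $Q_jX_{s+i}$. Its information about the current token is at least $\varphi_j(0,1)-o(1)$.
- The state after the step consists of the phase, $s$, $\omega$ and finitely many quantized Lipschitz functions of $X_{s+i+1}$, or it has been cleared. By refinement and Lemma A.1, its information about the same token is at most $\varphi(-1,0)+o(1)$.

The copying steps contribute $O(k/n)$ to the averages. Thus
$$\sigma\le\varphi(-1,0)-\varphi_j(0,1)+O(k/n)+o(1),$$
$$H(A_0|Z_0)\le H(a_0)-\varphi_j(0,1)+O(k/n)+o(1).$$

This machine has a unique stationary law, because the pair (context, phase) is irreducible and the remaining state is regenerated in every cycle. Mixing its kernel with a small multiple of the uniform kernel therefore gives a positive filter with almost the same two quantities.

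Take $j$ and $n$ large, and then $T$ large. By (8) and (9), $D(R'+\varepsilon)\le\mathcal L+\varepsilon$ for every $\varepsilon>0$. Continuity of $D$ finishes the proof. □

## A.3. Proof of Theorem 4.5

**Part (a).** In the RL regime,
$$\psi(c,a)=\beta\big[\log\pi^*(a|c)+\log\Lambda+\log u(c)-\log u(c\cdot a)\big].$$
The last two terms telescope. This proves the optimality of $\pi^*$. It also shows that every generator satisfies
$$v=\beta\log\Lambda-\beta\,\mathbb E\,\mathrm{KL}\big(\pi(\cdot|Z_0)\,\|\,\pi^*(\cdot|C_0)\big).$$
In the supervised regime, every filter satisfies
$$H(A_0|Z_0)=H^*+\mathbb E\,\mathrm{KL}\big(\pi^*(\cdot|C_0)\,\|\,\pi(\cdot|Z_0)\big).$$

The causal state $S_0$ determines $\pi^*(\cdot|C_0)$. The pair $(S_0,A_0)$ determines $S_1$: conditioning gives the law of the next $k-1$ tokens, and those tokens together with $A_0$ form a full context. Hence $Z=S$ is optimal and has dissipation $R^*$. As a filter it has a unique stationary law, because $k$ tokens determine its state, so it can be perturbed to a positive filter. With the continuity of $D$, this proves sufficiency.

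For necessity, take generators or filters with $\sigma\le R$ that approach the optimum. By Pinsker's inequality,
$$\Delta=\mathbb E\|\pi(\cdot|Z_0)-\pi^*(\cdot|C_0)\|_1\to0.$$
Every limit of the laws of $C_0$ is then invariant under $\pi^*$, so it is the stationary law. In particular $H(A_0|Z_0)\to H^*$.

From $(Z_0,C_0)$, run two processes for $k$ steps. One draws its tokens from $\pi(\cdot|Z_i)$ and the other from $\pi^*(\cdot|C_i)$. Both update $Z_i$ by $q$. One of them is the stationary process, so they can be coupled to disagree with probability at most $k\Delta$.

The conditional law of the first word depends only on $Z_0$, and that of the second is $S_0$. There are finitely many causal states. Choosing the nearest one therefore recovers $S_0$ from $Z_0$ with error probability tending to zero. Lemma A.1 gives $H(A_{-1}|Z_0)\le H(A_{-1}|S_0)+o(1)$. Hence $R\ge\liminf\sigma\ge R^*$.

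**Part (b).** Since $(S_0,A_0)$ determines $S_1$, stationarity gives $R^*=H(S_0\mid S_1,A_0)$. If this vanishes, positivity implies that every token acts injectively on causal states. Any word of length $k$ sends all causal states to a single one. So there is only one, and $\pi^*$ ignores its context.

If the rows of $\pi^*$ are distinct, then $S_1$ determines $C_1$ and hence $A_0$, so $R^*=H^*$. Kernels with two equal rows form a null set. The map $\pi_{\rm ref}\mapsto\pi^*$ is a diffeomorphism of the positive kernels, because Perron data are smooth and its inverse is the same construction with $-r$. It therefore preserves null sets in both directions.

**Part (c).** Take a filter and $0\le i<k$. Data processing gives $I(Z_{i+1};A_{0:k}|A_i)\le I(Z_i;A_{0:k}|A_i)$. Thus $I(Z_{i+1};A_{0:k})-I(Z_i;A_{0:k})\le\sigma$. Summing over $i$ and using stationarity,
$$I(Z_0;C_0)-I(Z_0;A_{0:k})\le k\sigma.$$
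We have the Markov chain $Z_0-C_0-A_{0:k}$. Its second channel can be implemented by ignoring the input with probability $\alpha$. Hence $I(Z_0;A_{0:k})\le(1-\alpha)I(Z_0;C_0)$, and
$$I(Z_0;A_0)\le I(Z_0;C_0)\le k\sigma/\alpha.$$
This proves the bound on $D$. The last assertion follows from Lemma A.2 and Theorem 4.4 by letting $R\downarrow0$. □

## A.4. Proof of Theorem 4.6

**Part (a).** A generator gives the triple $(A,Z,A')=(A_{-1},Z_0,A_0)$, with the stated value and constraint. Conversely, given such a triple, define
$$\Gamma(z,a,z')=\mathbb P(Z=z,A'=a)\,\mathbb P(Z=z'\mid A=a).$$
Since $A$ and $A'$ have the same law, $(A_0,Z_1)$ has the law of $(A,Z)$. So $\Gamma$ is a generator, and it reproduces the triple.

**Part (b).** A filter gives the Markov chain $Z_1-A_0-A_1$. Its loss is $H(A_1|Z_1)$ and its dissipation is $I(Z_1;A_0)-I(Z_1;A_1)$. Conversely, a positive channel from $A$ to $Z$ is a filter that ignores its previous state. Other channels follow by perturbation and the continuity of $D$.

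In both parts, the conditional laws given $Z=z$ range over a compact set. The problem depends on them only through $m+1$ averages of continuous functions: $m-1$ marginal constraints, the cost and the objective. Carathéodory's theorem shows that $m+2$ values of $Z$ suffice and that the optimum is attained.

**Part (c).** The term $g(A')-g(A)$ has mean zero, so we may assume that $\psi$ is symmetric. At $R=0$, the constraint in (a) gives $H(A'|Z)\le\frac12\big(H(A|Z)+H(A'|Z)\big)$. Therefore
$$V(0)\le\max_{p_0,p_1}\Big\{\sum_{a,a'}p_0(a)p_1(a')\psi(a,a')+\tfrac\beta2\big(H(p_0)+H(p_1)\big)\Big\}.$$
Take the generator whose state is the parity of time and which emits from the maximizing $p_0$ and $p_1$ in turn. It has $\sigma=0$ and attains this bound. □
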